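\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathsf{A}}
\DeclareMathOperator{\first}{fi}
\DeclareMathOperator{\last}{la}
\newcommand{\Msum}{\textnormal{\textsc{Approval-Monroe-MW}$^{+}$}}
\newcommand{\Mmax}{\textnormal{\textsc{Approval-Monroe-MW}$^{\max}$}}
\newcommand{\mypara}[1]{\par\smallskip\noindent\textbf{#1}}

\title{A Simple Algorithm for the Monroe Rule in Multi-Winner Elections with Single-Crossing Approval Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit winner determination for the Monroe rule on single-crossing approval profiles, in which the supporters of every alternative form an interval of voters. Chen, Hatschka, and Simola~\cite{CHS} proved that both the total and the maximum misrepresentation can be minimized in polynomial time on such profiles. We give a short proof of their theorem, based on one swap of two voters and one dynamic programming table with three arguments. For $n$ voters, $m$ alternatives, and committee size $k$, the running time bound drops from $O(n^{11}m^5k)$ to $O(n^3mk^4)$.
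\end{abstract}

\section{Introduction}

A multi-winner election asks for a committee of $k$ out of $m$ alternatives that is to speak for $n$ voters. Under the Monroe rule~\cite{Monroe}, each voter is assigned to a committee member, each member receives $n/k$ voters up to rounding, and the voters should be as satisfied as possible with their representatives. Without the condition on the number of voters per member, one obtains the Chamberlin--Courant (CC) rule~\cite{CC}. Winner determination is NP-hard for both rules, already for approval preferences~\cite{PRZ}. This has motivated the study of single-peaked (SP) and single-crossing (SC) profiles.

Betzler et al.~\cite{BSU} solved the Monroe rule for SP approval profiles in polynomial time by adapting an algorithm of Even et al.~\cite{Even} for capacitated interval stabbing. Skowron et al.~\cite{SYFE} proved that minimizing the total misrepresentation under the Monroe rule stays NP-hard for SC linear preferences. SC approval profiles are also known as \emph{voter interval} profiles. On these, Elkind and Lackner~\cite{EL} solved the CC rule, and polynomial-time algorithms for Thiele rules, a class that does not contain the Monroe rule, were found recently~\cite{ALSV,MS}.

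The Monroe rule for SC approval profiles was settled by Chen, Hatschka, and Simola~\cite[Theorem~1]{CHS}, and we know of no other proof of their result. The obstacle is that the voters of a committee member cannot always be chosen consecutive, so an algorithm that combines solutions for different voter intervals may elect the same alternative twice. Chen et al.\ handle this by analyzing how approval sets contain one another. They normalize solutions and associate with each a lexicographically maximal family of intervals. This leads to a dynamic programming (DP) table with thirteen arguments and to the running time $O(n^{11}m^5k)$. They ask whether the algorithm can be improved.

\mypara{Our contributions.}
We reprove their theorem, for both objectives and all committee sizes, with running time $O(n^3mk^4)$; see Theorem~\ref{thm:main} and Table~\ref{tab:overview}. We sort the alternatives by their last supporter and let a voter interval use only alternatives whose first supporter lies in it. Disjoint intervals then never compete for an alternative, and a single swap shows that this restriction loses nothing. Containment between approval sets plays no role. The further results of~\cite{CHS}, on nearly structured profiles, are not treated here.

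\begin{table}[t]
\centering
\caption{Algorithms for the Monroe rule on SC approval profiles. The bounds hold for both the total and the maximum misrepresentation.}\label{tab:overview}
\smallskip
\begin{tabular}{lll}
\toprule
Source & Committee size & Running time\\
\midrule
Chen et al.~\cite{CHS} & any $k$ & $O(n^{11}m^5k)$\\
Theorem~\ref{thm:main} & any $k$ & $O(n^3mk^4)$\\
Theorem~\ref{thm:main} & $k$ divides $n$ & $O(n^3mk^2)$\\
\bottomrule
\end{tabular}
\end{table}

The decomposition is borrowed from preemptive scheduling. Read voters as time slots, and alternatives as jobs whose release time and deadline are the first and the last supporter. Our swap is then the classical exchange argument for earliest-deadline schedules. Subproblems formed by the most urgent jobs released in an interval are used by Baptiste~\cite{Baptiste} and Baptiste et al.~\cite{BCDJV}, and one table in~\cite{BCDJV} restricts idle time much as our condition (P3) does. Cutting a schedule at a slot of the least urgent job appears, for instance, in~\cite{BCD}. The throughput algorithms of~\cite{Baptiste,BCDJV} reward only completed jobs of one common length, whereas the Monroe rule also rewards partly executed jobs and prescribes how often each of two lengths is used. We therefore prove what we need directly. Assigning only the happy voters, while counting committee members of each of the two sizes, follows~\cite{BSU,CHS}. The table of~\cite{CHS} also reserves unassigned voters for alternatives that are added later.

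\section{Preliminaries}

For integers $i$ and $j$, we write $[i,j]=\{i,\dots,j\}$, which is empty if $j<i$, and $[j]=[1,j]$. For an interval $I$ and $v\in I$, let $I_{<v}$ and $I_{>v}$ be the possibly empty parts of $I$ before and after $v$. Inclusion and difference of multisets respect multiplicities, and $\min\emptyset=\infty$.

\mypara{Approval profiles and structured preferences.}
An \emph{approval profile} has voters $[n]$, alternatives $[m]$, and for each alternative $c$ a set $\A(c)\subseteq[n]$ of voters who approve of $c$. It is \emph{single-crossing} (SC) if the voters can be ordered so that every $\A(c)$ is an interval. Finding such an order is the consecutive ones problem for an $n\times m$ matrix, which is solvable in $O(nm)$ time~\cite{BL}. We thus assume that $\A(c)=[\first(c),\last(c)]$ for all $c$, with $\first(c)=1$ and $\last(c)=0$ if nobody approves of $c$.

\mypara{The Monroe rule.}
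A \emph{proportional $k$-assignment} is a map $\sigma\colon[n]\to[m]$ that uses exactly $k$ alternatives and assigns $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters to each of them. We assume $1\le k\le\min\{n,m\}$, as otherwise there is none. A voter $v$ is \emph{happy}, and has misrepresentation $0$, if $v\in\A(\sigma(v))$. Otherwise $v$ is \emph{unhappy} and has misrepresentation $1$. Given a profile and $k$, the problem \Msum\ (resp.\ \Mmax) asks for a proportional $k$-assignment that minimizes the sum (resp.\ the maximum) of the misrepresentations.

\section{Monroe for SC approval preferences}

Section~\ref{sub:def} defines the partial solutions that we work with. Section~\ref{sub:lem} relates them to the Monroe rule and shows where they can be cut in two. Section~\ref{sub:dp} gives the algorithm.

\subsection{Additional definitions}\label{sub:def}

Number the alternatives by their last supporter, breaking ties arbitrarily. Add a dummy alternative $m+1$ with $\A(m+1)=[1,n]$, to which no voter will ever be assigned. Then
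\begin{equation}\label{eq:order}
\last(1)\le\last(2)\le\dots\le\last(m+1).
\end{equation}
Let $K$ be the unique multiset of $k$ numbers from $\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ with sum $n$. We call its elements \emph{seats}: an alternative holding seat $s$ has room for $s$ voters.

\begin{definition}[Plans and gaps]
Let $c\in[0,m]$, let $I\subseteq[n]$ be a possibly empty interval, and let $S\subseteq K$. A \emph{plan} for $(c,I,S)$ assigns some of the voters in $I$, each to an alternative in $[c]$ that the voter approves of. The remaining voters of $I$ are its \emph{gaps}. We require the following.
\begin{itemize}
\item[(P1)] The used alternatives hold distinct seats of $S$, and one that holds seat $s$ is assigned at most $s$ voters.
\item[(P2)] Every used alternative $d$ has $\first(d)\in I$.
\item[(P3)] Every gap approves of $c+1$.
\end{itemize}
A plan is \emph{optimal} if no plan for the same triple has fewer gaps.
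\end{definition}

\subsection{Technical lemmas}\label{sub:lem}

For the triple $(m,[n],K)$, conditions (P2) and (P3) hold automatically, and gaps play the role of unhappy voters.

\begin{lemma}\label{lem:complete}
An optimal plan for $(m,[n],K)$ can be turned in $O(n+m)$ time into a proportional $k$-assignment with the fewest unhappy voters.
\end{lemma}

\begin{proof}
Let the plan have $g$ gaps. Give the unused seats to distinct unused alternatives in $[m]$, which is possible as $k\le m$. Since the seats sum to $n$, we can distribute the gaps so that every seat is exactly full. This is a proportional $k$-assignment with at most $g$ unhappy voters.

In any proportional $k$-assignment, the numbers of voters of the $k$ members form the multiset $K$. Unassigning the unhappy voters therefore leaves a plan for $(m,[n],K)$, so there are at least $g$ of them.
\end{proof}

The next lemma is the only structural fact that we need.

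\begin{lemma}\label{lem:swap}
If the optimal plans for $(c,I,S)$ exist and have gaps, then one of them has a gap $v$ such that every alternative $d$ used on $I_{>v}$ satisfies $\first(d)>v$.
\end{lemma}

\begin{proof}
Choose an optimal plan and a gap $v$ of it so that $v$ is as large as possible. Suppose that a voter $u>v$ is assigned to an alternative $d$ with $\first(d)\le v$. We have $\first(c+1)\le v$ by (P3), and $\last(d)\le\last(c+1)$ by~\eqref{eq:order}. Hence
\[
\max\{\first(d),\first(c+1)\}\le v<u\le\last(d)\le\last(c+1),
\]
so $v$ approves of $d$ and $u$ approves of $c+1$. Assign $v$ to $d$ and make $u$ a gap. Every alternative keeps its number of voters, so this is again an optimal plan. Its gap $u>v$ contradicts the choice of~$v$.
\end{proof}

\subsection{The DP table}\label{sub:dp}

\mypara{Intuition.}
A plan with gaps falls into two independent plans at the gap given by Lemma~\ref{lem:swap}. From a plan without gaps we remove alternative $c$, whose voters become the gaps of a plan with first argument $c-1$.

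\mypara{The table.}
Let $T(c,I,S)$ be the number of gaps of an optimal plan for $(c,I,S)$, or $\infty$ if there is no plan. In particular, $T(c,\emptyset,S)=0$.

\begin{lemma}\label{lem:rec}
Let $I\neq\emptyset$. Then $T(c,I,S)=0$ if and only if $c\ge1$ and
\begin{itemize}
\item[\textup{(a)}] $T(c-1,I,S)=0$, or
\item[\textup{(b)}] $\first(c)\in I$ and $T(c-1,I,S\setminus\{s\})\le s$ for some $s\in S$.
\end{itemize}
In all other cases,
\begin{equation}\label{eq:split}
T(c,I,S)=\min_{\substack{v\in I\cap\A(c+1)\\ S'\subseteq S}}
\bigl(T(c,I_{<v},S')+1+T(c,I_{>v},S\setminus S')\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Plans without gaps.} If $c=0$, no voter can be assigned, so there is no such plan. Let $c\ge1$. The gap-free plans for $(c,I,S)$ that do not use $c$ are exactly the gap-free plans for $(c-1,I,S)$, so one exists if and only if (a) holds. If a gap-free plan uses $c$ with seat $s$, then $\first(c)\in I$ by (P2). Unassigning the at most $s$ voters of $c$, who all approve of $c$, leaves a plan for $(c-1,I,S\setminus\{s\})$. Thus (b) holds. Conversely, assume (b) and take an optimal plan for $(c-1,I,S\setminus\{s\})$. It has at most $s$ gaps, and they approve of $c$ by (P3). Assigning them to $c$, with seat $s$, gives a gap-free plan for $(c,I,S)$.

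\smallskip
\emph{The inequality ``$\le$'' in~\eqref{eq:split}.} Let $v\in I\cap\A(c+1)$ and $S'\subseteq S$ give a finite term, and take optimal plans for $(c,I_{<v},S')$ and $(c,I_{>v},S\setminus S')$. They use different seats, and by (P2) they have no alternative in common. Their union is therefore a plan for $(c,I,S)$, whose gaps are $v$ and the gaps of the two plans.

\smallskip
\emph{The inequality ``$\ge$'' in~\eqref{eq:split}.} We may assume $0<T(c,I,S)<\infty$. Take the plan and the gap $v$ from Lemma~\ref{lem:swap}; by (P3), $v\in I\cap\A(c+1)$. An alternative $d$ used on $I_{<v}$ has a supporter before $v$, so $\first(d)\in I_{<v}$ by (P2). An alternative $d$ used on $I_{>v}$ has $\first(d)\in I_{>v}$ by the lemma and (P2). In particular, no alternative is used on both sides. Let $S'$ consist of the seats held by the alternatives used on $I_{<v}$. The restrictions of the plan to the two sides are then plans for $(c,I_{<v},S')$ and $(c,I_{>v},S\setminus S')$, and together they have $T(c,I,S)-1$ gaps.
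\end{proof}

For an example, let $n=4$, $m=k=2$, $\A(1)=[2,3]$, and $\A(2)=[1,4]$, so that $K=\{2,2\}$. From $T(0,[2,3],\emptyset)=2$, condition (b) gives $T(1,[2,3],\{2\})=0$. Cutting at voters $4$ and $1$ gives $T(1,[1,4],\{2\})=2$, and (b) then gives $T(2,[1,4],K)=0$. In the resulting assignment, alternative $2$ represents the non-consecutive voters $1$ and $4$.

\begin{theorem}\label{thm:main}
On SC approval profiles, optimal assignments for \Msum\ and \Mmax\ can be computed in $O(n^3mk^4)$ time, and in $O(n^3mk^2)$ time if $k$ divides $n$.
\end{theorem}

\begin{proof}
Fill the table by Lemma~\ref{lem:rec} in order of increasing $c$ and, for equal $c$, increasing $|I|$. Conditions (a) and (b) refer only to $c-1$, and~\eqref{eq:split} refers only to shorter intervals. With each finite entry, store an optimal plan. The proof of Lemma~\ref{lem:rec} builds it in $O(n)$ time from at most two plans stored earlier.

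Let $N$ be the number of sub-multisets of $K$. Each is described by how many seats of either size it contains, so $N\le(k+1)^2$, and $N=k+1$ if $k$ divides $n$. There are $O(mn^2N)$ entries, and each takes $O(nN)$ time. The total is $O(n^3mN^2)$, as claimed.

Applying Lemma~\ref{lem:complete} to the plan stored for $(m,[n],K)$ solves \Msum. The same assignment solves \Mmax, because the maximum misrepresentation is $0$ if no voter is unhappy and $1$ otherwise.
\end{proof}

\section{Conclusion and open questions}

An earliest-deadline decomposition suffices to compute the Monroe rule on SC approval profiles, and it gives the simpler and faster algorithm that Chen et al.~\cite{CHS} asked for. We mention two questions. First, Lemmas~\ref{lem:swap} and~\ref{lem:rec} never use that the seats have almost equal sizes. Can this be exploited to lower the running time further? Second, can the method be extended to profiles in which both voters and alternatives are intervals on a line and approval means intersection?

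\end{document}
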